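\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=27mm]{geometry}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\meas}{meas}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cR}{{\cal R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Sharp Rates and Critical Slowing Down of the Douglas--Rachford Algorithm in Linear Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\noindent\sf
We study the Douglas--Rachford algorithm for steering an analytic linear system, controllable from each input, between two given states under the bounds $|u_i|\le a$. The problem is feasible exactly when $a$ is at least a critical bound $a_c$. For $a\le a_c$ we prove that the algorithm and its Peaceman--Rachford variant converge in norm to the bang--bang best approximation control. We then find sharp rates when the switchings are simple and, at $a_c$, satisfy a spanning condition. For the minimum-energy form of the algorithm, with a bounded starting point and relaxation short of Peaceman--Rachford, we obtain an asymptotically exact formula for the number of iterations needed to reach $L^2$ accuracy $\eps$, valid as $(\eps,a)\to(0,a_c)$ in any manner. The formula involves one explicit function, the same for all systems, and gives order $\eps^{-6}$ at $a_c$. If the energy term is removed, the unrelaxed algorithm has the same limit for $a\le a_c$ but is much faster. From a Lipschitz starting point it needs order $\min\{\eps^{-2},\eps^{-1}(a_c-a)^{-1/2}\}$ iterations, uniformly for $a\le a_c$ near $a_c$. Further from $a_c$, its worst-case exponent depends on the ratio of a radius of curvature of the reachable set to the gap.
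}
\end{abstract}

\section{Introduction}

Splitting methods are attractive in optimal control because they treat the dynamics and the control bounds separately. For a linear system with prescribed end states, the first constraint defines an affine subspace $\cA$ of $L^2$ and the second a box $\cB_a$ of half-width $a$. Both projections are easy to compute. The Douglas--Rachford (DR) algorithm has been applied in this way to minimum-energy control in~\cite{BBK19,BCKM24}. With a relaxation parameter $\alpha\in(0,2]$, it reads
\begin{equation}\label{DR}
u_k=P_{\cB_a}(\gamma z_k),\qquad z_{k+1}=z_k+\alpha\big(P_\cA(2u_k-z_k)-u_k\big).
\end{equation}
Here $\alpha=1$ is the classical algorithm and $\alpha=2$ is the Peaceman--Rachford algorithm. A value $\gamma\in(0,1)$ accounts for the energy $\|u\|^2$, while $\gamma=1$ gives the algorithm for the two sets alone.

Burachik, Kaya and Moursi~\cite{BKM24} studied the case in which the box is too small. They showed that the point of $\cB_a$ nearest to $\cA$ is a bang--bang control, whose switching function is the gap between the sets. They also showed that the feasible control at the smallest feasible bound $a_c$ is bang--bang. They proposed computing these controls with the DR and Peaceman--Rachford algorithms. Experiments with the double integrator were later reported in~\cite{BCKM26}. There the iteration counts grow as $a$ increases towards $a_c$, and the algorithm is recommended for bounds not too close to $a_c$. The aim of the present paper is to determine this slowing down exactly, and to identify its cause.

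The general theory gives little information here. For two closed convex sets whose distance is attained, Bauschke and Moursi~\cite{BM17} proved weak convergence of the shadow sequence $(u_k)$. Norm convergence can fail~\cite{BLW26}, and it can be arbitrarily slow when it holds~\cite{DY16}. The extension to inconsistent optimization problems in~\cite{BM24} assumes that the so-called normal problem has a solution. This fails for $\gamma<1$ whenever the limiting control switches (Remark~\ref{rem:normal}). The analysis without multipliers in~\cite{RLY19} is finite-dimensional.

Several works are closer to ours on the question of rates. Sublinear upper bounds for consistent problems under H\"older regularity are given in~\cite{BLT17}, and exact linear rates for a finite-dimensional problem with a quadratic term in~\cite{DZ16}. Upper bounds for the gradient projection method near bang--bang controls are proved in~\cite{PV18}. The planar case study~\cite{BDNP16} shows that the DR algorithm can be much faster than alternating projections when two sets only touch. We are not aware of sharp rates for~\eqref{DR} with $a\le a_c$, or of estimates that are sharp uniformly as feasibility is lost.

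We consider analytic systems that are controllable from each input. For $a\le a_c$ we prove that $u_k$ converges in norm to the bang--bang control $u_a^*$, for all parameters in~\eqref{DR}. For the rates we assume that $a$ is \emph{regular}: the switchings are simple and, at $a_c$, satisfy a spanning condition. If the dimension of the state is at least two and the input vectors never vanish, then $a_c$ is regular for almost all end states. The orders of $\|u_k-u_a^*\|^2$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $a<a_c$ & $a=a_c$\\ \hline
$\gamma<1$, $\alpha<2$, $z_0$ bounded & $k^{-1}$ & $k^{-1/3}$\\
$\gamma=\alpha=1$, $z_0$ Lipschitz & $k^{-\min\{2,\,1+\beta_a\}}$ (worst case, $\beta_a\ne1$) & $k^{-1}$
\end{tabular}
\end{center}
Here $\beta_a$ is a radius of curvature of the reachable set divided by the gap.

Our two main results are uniform in $a$. The first is an exact scaling law for the iteration count when $\gamma<1$, covering feasible, critically feasible and infeasible bounds near $a_c$ in one formula. The second says that for $\gamma=1$ the squared error has the exact order $1/(k+(a_c-a)k^2)$, for $a\le a_c$ near $a_c$. Thus the energy term, which has no influence on the limit when $a\le a_c$, cubes the order of the iteration count at the critical bound.

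The paper is organized as follows. In Section~\ref{sec:prelim}, we set up the problem and describe its solutions near the critical bound. In Section~\ref{sec:DR}, we prove norm convergence and derive the basic estimates. Section~\ref{sec:infeas} gives the rates for a fixed infeasible problem. Section~\ref{sec:crit} contains the main results, Theorems~\ref{thm:law} and~\ref{thm:fast}, and their application to the double integrator. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The constraint sets}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+\sum_{i=1}^m b_i(t)u_i(t),\qquad x(0)=x^0,\quad x(1)=x^1,
\end{equation}
with $x(t)\in\dR^n$. \emph{Throughout, $A$ and $b_1,\dots,b_m$ are real analytic on $[0,1]$, and the system is controllable on $[0,1]$ from each single input $u_i$.}

We regard a control as a scalar function on the disjoint union $\Omega$ of $m$ copies of $[0,1]$. From now on, a subscript on $u$ is an iteration number. The norms of $L^2(\Omega)$ and $L^1(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_1$. Let $\cA$ be the set of $u\in L^2(\Omega)$ for which~\eqref{sys} holds, and let $\cB_a:=\{u:|u|\le a\text{ a.e.}\}$ for $a>0$. The projection onto $\cB_a$ acts pointwise by $\sat(y):=\max\{-a,\min\{a,y\}\}$.

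Let $\Phi$ be the fundamental matrix with $\Phi(0)=I$, and let $W:=\sum_i\int_0^1(\Phi^{-1}b_i)(\Phi^{-1}b_i)^Tdt$. Define $g:\Omega\to\dR^n$ as $W^{-1/2}\Phi^{-1}b_i$ on the $i$th copy of $[0,1]$, and set
\[
Gu:=\int_\Omega g\,u\,dt,\qquad p:=W^{-1/2}\big(\Phi(1)^{-1}x^1-x^0\big).
\]
Then
\[
\cA=\{u:Gu=p\},\qquad G^*\lambda=g\cdot\lambda,\qquad GG^*=I,\qquad P_\cA u=u+g\cdot(p-Gu).
\]
By controllability and analyticity, $g\cdot\lambda$ has finitely many zeros for every $\lambda\ne0$. We assume that $p\ne0$.

The reachable set $\cR_a:=G\cB_a$ is compact and convex. The \emph{critical bound} is $a_c:=\min\{a:p\in\cR_a\}$. For $a\le a_c$, let $d_a$ be the distance from $p$ to $\cR_a$, which equals the distance between $\cA$ and $\cB_a$. The nearest point of $\cR_a$ is $p-d_ae_a$, where $e_a$ is a unit outer normal of $\cR_a$ at that point. Put
\[
\sigma_a:=g\cdot e_a,\qquad u_a^*:=a\sgn\sigma_a .
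\]
Since $u_a^*$ is the only maximizer of $e_a\cdot Gu$ over $\cB_a$, we have $p=Gu_a^*+d_ae_a$. Hence, for $u\in\cB_a$,
\begin{equation}\label{ell}
e_a\cdot(p-Gu)=d_a+\ell(u),\qquad \ell(u):=\langle\sigma_a,u_a^*-u\rangle=\int_\Omega|\sigma_a|\,|u-u_a^*|\,dt .
\end{equation}
So $u_a^*$ is the unique point of $\cB_a$ nearest to $\cA$, and $d_a\sigma_a$ is the gap function. These are the bang--bang controls of~\cite{BKM24}. For $a>a_c$, we let $u_a^*$ be the minimum-energy control, i.e., the element of least norm in $\cA\cap\cB_a$.

\subsection{Regular bounds}

We call a bound $a\le a_c$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The function $\sigma_a$ has at least one zero, and its zeros $t_1,\dots,t_l$ are simple and interior.
\item[(R2)] If $a=a_c$, the vectors $g(t_1),\dots,g(t_l)$ span $e_a^\perp$.
\end{itemize}
If $a_c$ is regular, then $e_{a_c}$ is the only unit outer normal at $p$. Indeed, any such normal $\lambda$ satisfies $\sgn(g\cdot\lambda)=\sgn\sigma_{a_c}$ a.e., and so $g(t_i)\cdot\lambda=0$ for all $i$. Under (R1) we define
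\begin{equation}\label{KM}
K_a:=\frac{a^3}{3}\sum_{i=1}^l\frac1{|\dot\sigma_a(t_i)|},\qquad
M_a:=2a\sum_{i=1}^l\frac{g(t_i)g(t_i)^T}{|\dot\sigma_a(t_i)|}.
\end{equation}
Note that $M_ae_a=0$, and that (R2) makes $M_{a_c}$ positive definite on $e_{a_c}^\perp$.

Let $S(\lambda,y):=G\sgn(g\cdot\lambda-y)$. Wherever the roots $t_i$ of $g\cdot\lambda=y$ are simple and interior, they depend analytically on $(\lambda,y)$. There $S$ is analytic, and
\begin{equation}\label{dS}
\partial_\lambda S=2\sum_i\frac{g(t_i)g(t_i)^T}{|\dot g(t_i)\cdot\lambda|},\qquad
\lambda\cdot\partial_yS=-2y\sum_i\frac1{|\dot g(t_i)\cdot\lambda|}.
\end{equation}
Since $aS(\cdot,0)$ is the gradient of the support function of $\cR_a$, the eigenvalues of $M_a$ on $e_a^\perp$ are the principal radii of curvature of $\cR_a$ in the direction $e_a$.

\begin{lemma}[Genericity]\label{lem:generic}
Suppose that $n\ge2$ and that $b_i(t)\ne0$ for all $i$ and $t$. Then $a_c$ is regular for almost every $(x^0,x^1)$.
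\end{lemma}
\begin{proof}
It suffices to prove this for almost every $p$. Let $\cal N$ be the set of unit vectors $\lambda$ for which $g\cdot\lambda$ has a multiple zero or a zero at an endpoint. As $g$ does not vanish, $\{(t,\lambda):g(t)\cdot\lambda=0\}$ is an $n$-dimensional manifold. Multiple zeros are the critical points of its projection to $\lambda$, and endpoint zeros confine $\lambda$ to finitely many hyperplanes. By Sard's theorem, the subanalytic set $\cal N$ has dimension less than $n-1$.

The map $S(\cdot,0)$ is globally subanalytic, being a signed sum of values of a primitive of $g$ at the endpoints and at the boundedly many zeros of $g\cdot\lambda$. Such maps do not raise dimension~\cite{DM96}. So the points $aS(\lambda,0)$ with $a>0$ and $\lambda\in\cal N$ form a null set. If $\lambda\notin\cal N$ and the spanning condition fails, then by~\eqref{dS} the derivative of $(a,\lambda)\mapsto aS(\lambda,0)$ has rank less than $n$. The corresponding values also form a null set, by Sard's theorem. Since $p=a_cS(e_{a_c},0)$, the lemma follows.
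\end{proof}

\subsection{Solutions near the critical bound}

For $w>0$, put
\[
F(a,\lambda,w):=G\sat(g\cdot\lambda/w)=\frac a2\int_{-1}^1S(\lambda,awy)\,dy .
\]
If $a_0$ is regular, the last expression is analytic near $(a_0,e_{a_0},0)$ and even in $w$. It is therefore analytic in $(a,\lambda,w^2)$. By~\eqref{dS}, at the point $(a_0,e_{a_0},0)$,
\begin{equation}\label{dF}
\partial_\lambda F=M_{a_0},\qquad e_{a_0}\cdot\frac{\partial F}{\partial(w^2)}=-K_{a_0},\qquad e_{a_0}\cdot\partial_aF=\|\sigma_{a_0}\|_1 .
\end{equation}

\begin{lemma}\label{lem:near}
Suppose that $a_c$ is regular, and let $\delta:=\|\sigma_{a_c}\|_1(a-a_c)$.
\begin{itemize}
\item[(a)] As $a\uparrow a_c$, we have $e_a\to e_{a_c}$ and $d_a\sim-\delta$.
\item[(b)] For $a>a_c$ near $a_c$, we have $u_a^*=\sat(\sigma_a/w_a)$ with $\sigma_a=g\cdot e_a$, for a unit vector $e_a$ and a number $w_a>0$. As $a\downarrow a_c$, we have $e_a\to e_{a_c}$ and $K_{a_c}w_a^2\sim\delta$.
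\end{itemize}
\end{lemma}
\begin{proof}
(a) Every cluster point of $e_a$ is a unit outer normal of $\cR_{a_c}$ at $p$, and so equals $e_{a_c}$. The maximum in $d_a=\max_{|\lambda|=1}(p\cdot\lambda-a\|g\cdot\lambda\|_1)$ is attained at $e_a$, and $d_{a_c}=0$. Hence $(a_c-a)\|\sigma_{a_c}\|_1\le d_a\le(a_c-a)\|\sigma_a\|_1$.

(b) By~\eqref{dF} and (R2), the implicit function theorem solves $F(a,\lambda,w)=p$ for a unit vector $\lambda=e_a$ and for $w^2=w_a^2$. The $e_{a_c}$-component of the linearized equation gives $K_{a_c}w_a^2\sim\delta>0$. The control $\sat(\sigma_a/w_a)$ lies in $\cA$ and minimizes $\frac12\|u\|^2-\langle\sigma_a/w_a,u\rangle$ over $\cB_a$. The linear term is constant on $\cA$, so this control is $u_a^*$.
\end{proof}

We set $w_a:=0$ for $a\le a_c$ and $d_a:=0$ for $a>a_c$, and use~\eqref{KM} for $a>a_c$ as well. In all cases,
\begin{equation}\label{p}
p=F(a,e_a,w_a)+d_ae_a,\qquad w_ad_a=0 .
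\end{equation}

\noindent{\bf The Regular Setting.}\ \ By this we mean one of two situations: either $a=a_0<a_c$ is fixed and regular, or $a_0=a_c$ is regular and $a$ varies in a small neighbourhood of it. We then write $K:=K_{a_0}$, and often drop the subscript $a$ from $d$, $e$, $\sigma$, $M$ and $u^*$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the data, the parameters and the starting point. They do not depend on $k$ or, in the second situation, on $a$.

\begin{lemma}\label{lem:ramp}
In the regular setting, the following hold.
\begin{itemize}
\item[(a)] $\meas\{|\sigma|\le y\}\le Cy$ for all $y>0$. If $a\le a_c$, then $\ell(u)\ge c\|u-u^*\|_1^2$ for all $u\in\cB_a$.
\item[(b)] For small $w>w_a$ and small $\tau\perp e$,
\begin{align}
p-F(a,e+\tau,w)&=de-M\tau+(w^2-w_a^2)\chi+O(|\tau|^2+|\tau|w^2),\label{exp}\\
\|\sat(\sigma/w)-u^*\|^2&=(2K+o(1))\,(w-w_a)^2/w .\label{ramp}
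\end{align}
Here $\chi=\chi(a,w)$ is bounded, $e\cdot\chi=K+o(1)$, and $o(1)$ refers to $(a,w)\to(a_0,0)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first bound in (a) holds because the zeros are simple. It gives $\|u-u^*\|_1\le2aCy+\ell(u)/y$ for all $y>0$, and hence the second bound. (This is the usual growth estimate for bang--bang controls; see~\cite{Fel03}.)

For~\eqref{exp}, use~\eqref{p}, and move first from $w_a^2$ to $w^2$ and then from $e$ to $e+\tau$. The derivatives are given by~\eqref{dF} and by $\partial_\lambda F(a,e,w)=M+O(w^2)$. For~\eqref{ramp}, substitute $y=\sigma(t)$ near each zero and use
\[
\int_\dR\big(\sat(y/w)-\sat(y/w_a)\big)^2dy=\frac{2a^3}3\,\frac{(w-w_a)^2}w,
\]
where $\sat(y/0)$ stands for $a\sgn y$.
\end{proof}

\section{The Douglas--Rachford Algorithm}\label{sec:DR}

Let $\rho:=(1-\gamma)/\gamma$. The map $z\mapsto P_{\cB_a}(\gamma z)$ is the proximal map of $\iota_{\cB_a}+\frac\rho2\|\cdot\|^2$. Hence the map $T:z_k\mapsto z_{k+1}$ in~\eqref{DR} is nonexpansive, and it is averaged if $\alpha<2$. In terms of
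\[
r_k:=p-Gu_k,\qquad \lambda_k:=Gz_k-p,
\]
the iteration becomes
\begin{equation}\label{iter}
z_{k+1}=(1-\alpha)z_k+\alpha\sat(\gamma z_k)+\alpha\,g\cdot(\lambda_k+2r_k),\qquad \lambda_{k+1}=\lambda_k+\alpha r_k .
\end{equation}

\subsection{Norm convergence}

We use two classical facts. Let $T$ be a nonexpansive map of a Hilbert space, and let $v$ be the element of least norm in the closure of the range of $T-I$. Then $T^kz/k\to v$ in norm~\cite{Paz71}. If $T$ is averaged, then also $T^{k+1}z-T^kz\to v$ in norm~\cite{BBR78}.

\begin{theorem}[Norm Convergence]\label{thm:conv}
Let $0<a\le a_c$, $0<\gamma\le1$, $0<\alpha\le2$ and $z_0\in L^2(\Omega)$. Then $\|u_k-u_a^*\|\to0$ and $r_k\to d_ae_a$.
\end{theorem}
\begin{proof}
We drop the subscript $a$. For every $z$ we have $\|Tz-z\|\ge|G(Tz-z)|\ge\alpha d$. If $z=u^*+s\sigma$ and $s\to\infty$, then $\sat(\gamma z)\to u^*$, and so $Tz-z\to\alpha d\sigma$. Thus $v=\alpha d\sigma$, and $z_k/k\to\alpha d\sigma$.

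If $d>0$, it follows that $u_k=\sat(\gamma z_k)\to a\sgn\sigma$ in measure, and hence in norm.

Let $d=0$, so that $\ell(u_k)=e\cdot r_k\ge0$. Since $\sigma\ne0$ a.e., $\ell(u_k)\to0$ along a subsequence implies $u_k\to u^*$ along it. If $\alpha<2$, then $\alpha r_k=G(z_{k+1}-z_k)\to0$, and we are done. If $\alpha=2$, then $\lambda_k/k\to0$ shows that the Ces\`aro means of $\ell(u_k)$ tend to zero. So $\ell(u_k)+\ell(u_{k+1})\to0$ along a subsequence. By~\eqref{iter},
\[
z_{k+2}-z_k=2(u_{k+1}-u_k)+4\,g\cdot r_{k+1},
\]
which tends to zero along that subsequence. Its norm is nonincreasing in $k$, so it tends to zero. Therefore $2\ell(u_k)+2\ell(u_{k+1})=e\cdot G(z_{k+2}-z_k)\to0$.
\end{proof}

\begin{remark}\label{rem:normal}
For $\gamma=\alpha=1$, the theorem also follows from~\cite{BM17}, because weak convergence to a bang--bang control within the box is strong (cf.~\cite{Vis84}). For $\gamma<1$, a solution of the normal problem of~\cite{BM24} would give a vector $\lambda$ with $g\cdot\lambda\in\rho u_a^*+N_{\cB_a}(u_a^*)$. The continuous function $g\cdot\lambda$ would then be at least $\rho a$ where $u_a^*=a$, and at most $-\rho a$ where $u_a^*=-a$. This is impossible if $u_a^*$ switches.
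\end{remark}

\subsection{Estimates with the energy term}

Let $0<\gamma<1$ and $0<\alpha<2$, and define
\[
h:=\frac{\alpha\gamma}{1-\gamma},\qquad \nu_k:=\lambda_k/\rho,\qquad\text{so that}\quad \nu_{k+1}=\nu_k+hr_k .
\]
In the regular setting, write $\nu_k=s_ke+\eta_k$ with $\eta_k\perp e$. When $s_k>0$, put
\[
w_k:=1/s_k,\qquad \tau_k:=w_k\eta_k,\qquad \kappa_k:=w_k+|\tau_k|,\qquad \zeta_k:=1-w_as_k .
\]
The next lemma shows that $u_k$ is close to $\sat(g\cdot\nu_k)$. This function replaces each jump by a ramp of width of order $w_k$, displaced by $O(|\tau_k|)$.

\begin{lemma}\label{lem:lag}
In the regular setting, let $z_0\in L^\infty(\Omega)$. There are $q<1$ and numbers $L_k\ge0$, each continuous in $a$ at $a_0$, such that
\begin{equation}\label{lag}
L_{k+1}\le qL_k+C|r_k-de|,\qquad |u_k-\sat(g\cdot\nu_k)|\le L_k+Cd|\sigma|\quad\text{a.e.}
\end{equation}
If $s_k>0$, $\zeta_k>0$, $L_k\le1$ and $\kappa_k$ is small enough, then
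\begin{align}
\eta_{k+1}&=(I-hw_kM)\eta_k+O(\zeta_kw_k^2+\kappa_k|\tau_k|+\kappa_kL_k),\label{eta}\\
L_{k+1}&\le qL_k+O(\zeta_kw_k^2+|\tau_k|+\kappa_kL_k),\label{L}\\
s_{k+1}&=s_k+h\big[d+(K+o(1))(w_k^2-w_a^2)\big]+O(|\tau_k|^2+|\tau_k|w_k^2+\kappa_k^2L_k+d\kappa_k^3),\label{s}
\end{align}
with $o(1)$ as in Lemma~\ref{lem:ramp}. Moreover, $u_k=\sat(\sigma/w_k)$ outside the layer $\Lambda_k:=\{|\sigma|\le C\kappa_k\}$, and
\begin{equation}\label{layer}
|u_k-\sat(\sigma/w_k)|\le|g\cdot\eta_k|+L_k+Cd\kappa_k\quad\text{on }\Lambda_k .
\end{equation}
\end{lemma}
\begin{proof}
The scalar map $\varphi(z):=(1-\alpha)z+\alpha\sat(\gamma z)$ has Lipschitz constant $q:=\max\{|1-\alpha|,|1-\alpha+\alpha\gamma|\}<1$. The Lipschitz function $Z(y):=\sat(y)+\rho y$ satisfies
\[
\sat(\gamma Z(y))=\sat(y),\qquad Z(y)=\varphi(Z(y))+\alpha\rho y .
\]
Let $\omega_k:=|z_k-Z(g\cdot\nu_k)|$. By~\eqref{iter}, pointwise,
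\[
\omega_{k+1}\le q\omega_k+C_0|g\cdot r_k|\le q\omega_k+C_0d|\sigma|+C|r_k-de| .
\]
Define $L_k$ as the essential supremum of the positive part of $\omega_k-C_0d|\sigma|/(1-q)$. This gives~\eqref{lag}. Continuity holds because $z_k\in L^\infty(\Omega)$ depends continuously on $a$.

Where $\rho(|g\cdot\nu_k|-a)\ge\omega_k$, we have $u_k=a\sgn(g\cdot\nu_k)$. Since $g\cdot\nu_k=(\sigma+g\cdot\tau_k)/w_k$ and $\omega_k\le C$, the three functions $u_k$, $\sat(g\cdot\nu_k)$ and $\sat(\sigma/w_k)$ all equal $a\sgn\sigma$ outside $\Lambda_k$. Now~\eqref{layer} follows from~\eqref{lag}.

As $\meas\Lambda_k\le C\kappa_k$, the vector $r_k$ differs from $p-F(a,e+\tau_k,w_k)$ by $O(\kappa_k(L_k+d\kappa_k))$. The $e$-component of this difference is an integral against $\sigma$ over $\Lambda_k$, so it is $O(\kappa_k^2(L_k+d\kappa_k))$. Insert~\eqref{exp}, and note that $\zeta_kw_k^2\le w_k^2-w_a^2\le2\zeta_kw_k^2$ and that $\zeta_k=1$ if $d>0$. This gives~\eqref{eta}--\eqref{s}.
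\end{proof}

\subsection{Estimates without the energy term}

Let $\gamma=\alpha=1$ and $a\le a_c$. In this case we use $s_k$ and $\eta_k$ for the components of $\lambda_k=s_ke+\eta_k$, with $\eta_k\perp e$. Put
\[
f_k:=u_k-u^*,\quad E_k:=\|f_k\|_1,\quad \ell_k:=\ell(u_k),\quad y_k:=z_k-u_k,\quad \mu_k:=\lambda_k+2r_k .
\]
Then $r_k=de-Gf_k$ and $Gy_k=\lambda_{k+1}$. By~\eqref{ell} and~\eqref{iter},
\begin{equation}\label{stop}
z_{k+1}=u_k+g\cdot\mu_k,\qquad u_{k+1}=\sat(u_k+g\cdot\mu_k),\qquad s_{k+1}=s_k+d+\ell_k=\langle\sigma,y_k\rangle .
\end{equation}
The pointwise recursion is no longer a contraction: $u_k(t)$ accumulates the increments $g(t)\cdot\mu_j$ until it meets a bound. This is the source of the higher speed.

Let $P:=I-G^*G$, let $Q$ be the orthogonal projection of $L^2(\Omega)$ onto $\sigma^\perp$, and put $D_k:=\|Q(z_k-u^*)\|^2$.

\begin{lemma}\label{lem:energy}
In the regular setting with $a\le a_c$,
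\begin{equation}\label{D}
D_{k+1}=\|Pf_k\|^2+|\eta_{k+1}|^2,\qquad D_k-D_{k+1}\ge2s_{k+1}\ell_k .
\end{equation}
If $z_0$ is Lipschitz, then
\begin{equation}\label{lip}
\|f_k\|^2\ge c\Big(1+\sum_{j<k}|\mu_j|\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
For any $y$, the number $\|Qy\|^2$ is the sum of $\|Py\|^2$ and the squared length of the component of $Gy$ orthogonal to $e$. Since $Pz_{k+1}=Pu_k$ and $G(z_{k+1}-u^*)=\lambda_{k+1}+de$, the identity in~\eqref{D} follows. It gives $D_{k+1}\le\|Qf_k\|^2+\|Qy_k\|^2$, while $D_k=\|Qf_k+Qy_k\|^2$. Hence
\[
D_k-D_{k+1}\ge2\langle Qf_k,Qy_k\rangle=2\langle f_k,y_k\rangle+2\ell_ks_{k+1},
\]
and $\langle f_k,y_k\rangle\ge0$ because $u_k=P_{\cB_a}z_k$ and $u^*\in\cB_a$.

By~\eqref{stop}, $u_k$ has Lipschitz constant at most $H:=C(1+\sum_{j<k}|\mu_j|)$. The control $u^*$ jumps by $2a$ at $t_1$. So $|f_k|\ge a/2$ on an interval of length $c/H$ on one side of $t_1$, which proves~\eqref{lip}.
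\end{proof}

\section{Rates for the Infeasible Problem}\label{sec:infeas}

\begin{theorem}[Exact Rate with the Energy Term]\label{thm:infeas}
Let $a<a_c$ be regular, $0<\gamma<1$, $0<\alpha<2$ and $z_0\in L^\infty(\Omega)$. Then
\[
\|u_k-u_a^*\|^2\sim\frac{2K_a}{h\,d_a\,k}\qquad\text{as }k\to\infty .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:conv}, $r_k\to de$. Hence $w_k\sim1/(hdk)$, $\tau_k\to0$, $\eta_{k+1}-\eta_k\to0$ and $L_k\to0$. Since $\kappa_k=w_k(1+|\eta_k|)$, we have $\kappa_{k+1}/\kappa_k\to1$, and so~\eqref{L} gives $L_k=O(\kappa_k)$. Thus~\eqref{eta} becomes
\[
\eta_{k+1}=(I-hw_kM)\eta_k+O(\kappa_k^2).
\]
Here $M$ is positive semidefinite and $\kappa_k^2=o(1/k)(1+|\eta_k|)$. Therefore $1+|\eta_k|\le k^{o(1)}$, which in turn makes $\kappa_k^2$ summable. It follows that $\eta_k$ is bounded and, because $\sum w_k=\infty$, that $M\eta_k\to0$. So $g(t_i)\cdot\eta_k\to0$ for every $i$, and the right-hand side of~\eqref{layer} tends to zero uniformly on $\Lambda_k$. Since $\meas\Lambda_k=O(w_k)$, we get $\|u_k-\sat(\sigma/w_k)\|^2=o(w_k)$. Now apply~\eqref{ramp}.
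\end{proof}

Without the energy term the ramps are much narrower, and their displacement can dominate the error. Define
\[
\beta_a:=\frac{\text{smallest positive eigenvalue of }M_a}{d_a}.
\]

\begin{theorem}[Sharp Rate without the Energy Term]\label{thm:curv}
Let $a<a_c$ be regular, $\gamma=\alpha=1$ and $z_0\in L^2(\Omega)$. Then
\[
\|u_k-u_a^*\|^2=\begin{cases}
O(k^{-2}),&\text{if }\beta_a>1,\\
O(k^{-2+\eps})\text{ for every }\eps>0,&\text{if }\beta_a=1,\\
O(k^{-1-\beta_a}),&\text{if }\beta_a<1.
\end{cases}
\]
For every Lipschitz $z_0$, we have $\|u_k-u_a^*\|^2\ge ck^{-2}$. If $\beta_a<1$, there is an analytic $z_0$ for which $\|u_k-u_a^*\|^2\ge ck^{-1-\beta_a}$.
\end{theorem}
\begin{proof}
By~\eqref{stop}, $s_k\to\infty$. Then~\eqref{D} shows that $\eta_k$ is bounded and $\sum\ell_k<\infty$. So $\xi_k:=\lambda_k-kde$ is bounded, and $\xi_{k+1}=\xi_k-Gf_k$. In particular, $g\cdot\mu_k=kd\sigma+O(1)$. This gives the lower bound $ck^{-2}$ by~\eqref{lip}. It also shows that $f_k$ vanishes outside $\{|\sigma|\le C/k\}$, so that $E_k\le C/k$.

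Fix a large index $J$. The constants in Steps 1--3 depend on the orbit only through the constants in these bounds for $k\ge J$. Let $\Pi$ be the orthogonal projection onto the range of $M$, which is the span of the $g(t_i)$, and put $X_k:=|\Pi\xi_k|$.

\emph{Step 1: locating the switchings.} Let $1/k\le\eps\le1/2$ and $(1-\eps)k\ge J$. Consider the window of indices $j$ with $(1-\eps)k\le j<k$, and put
\[
B_k:=\eps X_k+\eps k\max_jE_j+\frac1{\eps k},
\]
where the maximum is over the window. For $j$ in the window and $|t-t_i|\le C/k$,
\[
g(t)\cdot\mu_j=jd\,\dot\sigma(t_i)(t-t_i)+g(t_i)\cdot\xi_j+O(1/k).
\]
Since $|\xi_j-\xi_k|\le C\eps k\max_jE_j$, this gives
\[
\frac kj\,g(t)\cdot\mu_j=\psi(t)+O(B_k),\qquad \psi(t):=kd\,\dot\sigma(t_i)(t-t_i)+g(t_i)\cdot\xi_k .
\]
If $|\psi(t)|\ge CB_k$, then all increments $g(t)\cdot\mu_j$ in the window have the sign of $\psi(t)$, and their sum has modulus at least $2a$. By~\eqref{stop}, $u_k(t)=a\sgn\psi(t)$. Thus, up to a set of measure $O(B_k/k)$, the function $f_k$ near $t_i$ equals $2a\sgn(g(t_i)\cdot\xi_k)$ on an interval of length $|g(t_i)\cdot\xi_k|/(kd|\dot\sigma(t_i)|)$ and vanishes elsewhere. Consequently,
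\begin{gather}
kE_k\le C_1(X_k+B_k),\qquad k\|f_k\|^2\ge cX_k-CB_k,\label{EX}\\
\Pi\xi_{k+1}=\Big(I-\frac M{dk}\Big)\Pi\xi_k+O(B_k/k).\label{xi}
\end{gather}

\emph{Step 2: a first decay estimate.} Let $0<\beta\le1$ and $\beta<\beta_a$. We claim that, for some $H$ independent of $J$,
\begin{equation}\label{ind}
X_k\le H(k/J)^{-\beta},\qquad kE_k\le2C_1H(k/J)^{-\beta}\qquad(k\ge J).
\end{equation}
For $J\le k\le2J$ this holds if $H$ is large. Whenever~\eqref{ind} holds in the window, together with its first half at $k$, we have $B_k\le(C\eps H+1/\eps)(k/J)^{-\beta}$. Fix $\eps$ small and then $H$ large, so that this is a sufficiently small multiple of $H(k/J)^{-\beta}$. Then~\eqref{EX} gives the second half of~\eqref{ind} at $k$. Also,~\eqref{xi} gives
\[
X_{k+1}\le(1-\beta_a/k)X_k+CB_k/k\le(1-\beta/k)H(k/J)^{-\beta}\le H((k+1)/J)^{-\beta}.
\]
This proves~\eqref{ind} by induction. As $\|f_k\|^2\le2aE_k$, the upper bounds for $\beta_a\ge1$ follow.

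\emph{Step 3: the case $\beta_a<1$.} Choose $\beta<\beta_a$ with $(1+\beta)/2>\beta_a$. For $k\ge J+2\sqrt J$, apply Step 1 again with $\eps=J^{-1/2}(k/J)^{-(1-\beta)/2}$. By~\eqref{ind},
\[
B_k\le CJ^{-1/2}(k/J)^{-(1+\beta)/2}.
\]
Summing~\eqref{xi} now gives $X_k=O(k^{-\beta_a})$, and~\eqref{EX} gives the upper bound. Let $v$ be a unit eigenvector of $M$ for the eigenvalue $d\beta_a$. During the first $2\sqrt J$ steps after $J$, the vector $\xi_k$ moves by $O(J^{-1/2})$. So the same summation gives
\begin{equation}\label{mode}
(k/J)^{\beta_a}\,v\cdot\xi_k=v\cdot\xi_J+O(J^{-1/2})\qquad(k\ge J).
\end{equation}

Finally, start the algorithm at $g\cdot(p+Jde+v)$, and number the iterates from $J$ onwards. Then $\xi_J=v$, $s_J=Jd$ and $D_J=\|Pu^*\|^2+1$. By~\eqref{D}, the bounds in the first paragraph of the proof hold for $k\ge J$ with constants independent of $J$. For large $J$, the right-hand side of~\eqref{mode} therefore exceeds $1/2$. Since $B_k=o(k^{-\beta_a})$, the lower bound follows from~\eqref{EX}.
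\end{proof}

\section{Critical Feasibility}\label{sec:crit}

The constant in Theorem~\ref{thm:infeas} blows up as $a\uparrow a_c$. We now let $a$ and $k$ vary together. In this section $a_c$ is regular, $K=K_{a_c}$, and $z_0$, $\gamma$ and $\alpha$ do not depend on $a$. Define the iteration count
\[
N(\eps,a):=\min\{k:\|u_j-u_a^*\|\le\eps\text{ for all }j\ge k\}.
\]

\subsection{The law of critical slowing down}

Put $\Psi(0):=1$ and
\[
\Psi(\theta):=\begin{cases}
3|\theta|^{-3/2}\big(\sqrt{|\theta|}-\arctan\sqrt{|\theta|}\big),&\text{if }\theta<0,\\[1mm]
3\theta^{-3/2}(\operatorname{artanh}y-y),&\text{if }\theta>0,
\end{cases}
\]
where $y\in(0,1)$ solves $y=\sqrt\theta\,(1-y)^2$. The function $\Psi$ is positive and continuous, with
\begin{equation}\label{Psi}
\Psi(\theta)\sim3/|\theta|\quad(\theta\to-\infty),\qquad \Psi(\theta)\sim\tfrac38\,\theta^{-3/2}\log\theta\quad(\theta\to+\infty).
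\end{equation}

\begin{theorem}[Critical Slowing Down]\label{thm:law}
Let $a_c$ be regular, $0<\gamma<1$, $0<\alpha<2$ and $z_0\in L^\infty(\Omega)$. Put $h=\alpha\gamma/(1-\gamma)$ and $\delta=\|\sigma_{a_c}\|_1(a-a_c)$. Then, as $(\eps,a)\to(0,a_c)$, with no relation assumed between $\eps$ and $a-a_c$,
\begin{equation}\label{law}
N(\eps,a)\sim\frac{8K^2}{3h\,\eps^6}\;\Psi\Big(\frac{4K\delta}{\eps^4}\Big).
\end{equation}
At $a=a_c$, we have $\|u_k-u_{a_c}^*\|^2\sim2K(3Khk)^{-1/3}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the transverse variables contract.} By (R2), $M$ is uniformly positive definite on $e^\perp$ for $a$ near $a_c$. Under the hypotheses of~\eqref{eta}--\eqref{s}, and since $|\tau_k|=w_k|\eta_k|$,
\begin{align*}
|\eta_{k+1}|&\le(1-c_0w_k+C\kappa_kw_k)|\eta_k|+C\kappa_kL_k+C\zeta_kw_k^2,\\
L_{k+1}&\le(q+C\kappa_k)L_k+Cw_k|\eta_k|+C\zeta_kw_k^2 .
\end{align*}
Fix $c_1\in(0,1)$ with $Cc_1\le c_0/2$, and put $Y_k:=|\eta_k|+c_1L_k$. If $\kappa_k$ is small enough, then
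\begin{equation}\label{Y}
Y_{k+1}\le(1-cw_k)Y_k+C\zeta_kw_k^2 .
\end{equation}

\emph{Step 2: an invariant region.} Let $\vartheta>0$ be small, and let $\bar w>0$ be small compared with $\vartheta$. We claim that, for $a$ near $a_c$, the conditions
\begin{equation}\label{region}
w_a<w_k\le\bar w,\qquad Y_k\le\vartheta\zeta_k
\end{equation}
pass from $k$ to $k+1$. They imply $L_k\le1$ and $\kappa_k\le2w_k$. The last term in~\eqref{s} is then $O(\vartheta\zeta_kw_k^2+dw_k^3)$. Taking $\bar w$ and $|a-a_c|$ small enough, we get
\begin{equation}\label{ds}
s_{k+1}-s_k=(1+O(\vartheta))\,h\,\big[d+K(w_k^2-w_a^2)\big]>0 .
\end{equation}
So $w_{k+1}<w_k$. Since $w_ad=0$,
\begin{equation}\label{zeta}
\zeta_{k+1}=\zeta_k-w_a(s_{k+1}-s_k)=\zeta_k(1-O(w_k^3))>0,
\end{equation}
and hence $w_{k+1}>w_a$. By~\eqref{Y},
\[
Y_{k+1}/\zeta_{k+1}\le\big((1-cw_k)\vartheta+Cw_k^2\big)(1+Cw_k^3)\le\vartheta,
\]
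which proves the claim.

Under~\eqref{region}, the right-hand side of~\eqref{layer} is $O(\vartheta\zeta_k)$, and $\meas\Lambda_k=O(w_k)$. Together with~\eqref{ramp}, this gives
\begin{equation}\label{err}
\|u_k-u^*\|=(1+O(\vartheta))\,{\cal E}(s_k),\qquad {\cal E}(s):=(1-w_as)\sqrt{2K/s}.
\end{equation}

\emph{Step 3: the region is reached.} First let $a=a_c$. By Theorem~\ref{thm:conv} and~\eqref{lag}, we have $L_k\to0$ and $\sat(g\cdot\nu_k)\to u^*$ in $L^2$. As $u^*$ has a jump, $|\nu_k|\to\infty$. Any cluster point $\lambda$ of $\nu_k/|\nu_k|$ satisfies $a\sgn(g\cdot\lambda)=u^*$, and so equals $e$. Thus $s_k\to+\infty$ and $\kappa_k\to0$, and~\eqref{Y} holds for large $k$ with $\zeta_k=1$. Since $s_k=O(k)$, we have $\sum w_k=\infty$, and so $Y_k\to0$.

Hence~\eqref{region} holds with strict inequalities at some index $k_0$. By Lemma~\ref{lem:near} and continuity in $a$, it holds at the same index for all $a$ near $a_c$. By Step 2 it then holds for all $k\ge k_0$. As $\vartheta$ and $\bar w$ can be taken arbitrarily small, we have $w_k\to0$, and we may replace $O(\vartheta)$ by $o(1)$ in~\eqref{ds} and~\eqref{err}, as $(k,a)\to(\infty,a_c)$.

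\emph{Step 4: counting the iterations.} For $s>0$ with $w_as<1$, let
\[
{\cal T}(s):=\int_0^s\frac{dy}{d+K(y^{-2}-w_a^2)}.
\]
On $[s_k,s_{k+1}]$ the integrand varies by a factor $1+o(1)$, because $s_{k+1}/s_k\to1$ and $\zeta_{k+1}/\zeta_k\to1$. So~\eqref{ds} gives ${\cal T}(s_{k+1})-{\cal T}(s_k)=h(1+o(1))$. For each fixed large $k_0$, the value ${\cal T}(s_{k_0})$ stays bounded as $a\to a_c$. Therefore
\begin{equation}\label{clock}
{\cal T}(s_k)\sim hk\qquad\text{as }(k,a)\to(\infty,a_c).
\end{equation}
Evaluating the integral in the cases $d>0$, $d=w_a=0$ and $w_a>0$ gives the identity
\begin{equation}\label{ident}
{\cal T}(s)=\frac{8K^2}{3\,{\cal E}(s)^6}\;\Psi\Big(\frac{4K(Kw_a^2-d)}{{\cal E}(s)^4}\Big).
\end{equation}
In the last case, the number $y$ in the definition of $\Psi$ is $w_as$.

For each fixed $a$ near $a_c$ we have ${\cal T}(s_k)\to\infty$, so ${\cal E}(s_k)\to0$ and $N=N(\eps,a)$ is finite. At each fixed large $k$, the error stays away from zero as $a\to a_c$. Hence $N\to\infty$ as $(\eps,a)\to(0,a_c)$. We have $\|u_N-u^*\|\le\eps<\|u_{N-1}-u^*\|$ and ${\cal E}(s_N)\sim{\cal E}(s_{N-1})$, so ${\cal E}(s_N)\sim\eps$ by~\eqref{err}. By Lemma~\ref{lem:near}, $Kw_a^2-d=(1+o(1))\delta$. Finally, continuity and~\eqref{Psi} give $\Psi((1+o(1))\theta)\sim\Psi(\theta)$ uniformly in $\theta\in\dR$. Now~\eqref{law} follows from~\eqref{clock} and~\eqref{ident}. At $a_c$ we have ${\cal T}(s)=s^3/(3K)$, and the last assertion follows from~\eqref{err} and~\eqref{clock}.
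\end{proof}

\begin{remark}[The Three Regimes]
By~\eqref{Psi}, formula~\eqref{law} contains the following cases:
\[
N(\eps,a)\sim\begin{cases}
\dfrac{2K}{h|\delta|\eps^2},&\text{if }\delta<0\text{ and }\eps^4\ll|\delta|,\\[3mm]
\dfrac{8K^2}{3h\eps^6},&\text{if }|\delta|\ll\eps^4,\\[3mm]
\dfrac{\sqrt K}{8h\,\delta^{3/2}}\,\log\dfrac\delta{\eps^4},&\text{if }\delta>0\text{ and }\eps^4\ll\delta .
\end{cases}
\]
The system and the end states enter only through $K$ and $\delta$, and the parameters only through $h$. The starting point does not enter at all.
\end{remark}

\begin{remark}[Dykstra's Algorithm]
Dykstra's algorithm for projecting the origin onto $\cA\cap\cB_a$ reduces here to $u_k=\sat(g\cdot\nu_k)$ and $\nu_{k+1}=\nu_k+r_k$, with $\nu_0=0$. For $a\le a_c$ it converges in norm to $u_a^*$~\cite{BB94}. Lemma~\ref{lem:lag} holds for it with $L_k=0$ and $h=1$. So Theorems~\ref{thm:infeas} and~\ref{thm:law} hold for Dykstra's algorithm with $h=1$, by the same proofs.
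\end{remark}

\subsection{Removing the energy term}

\begin{theorem}[Uniform Rate without the Energy Term]\label{thm:fast}
Let $a_c$ be regular, $\gamma=\alpha=1$, and let $z_0$ be Lipschitz. There are $c,C,\delta_0>0$ such that, for all $a\in[a_c-\delta_0,a_c]$ and all $k\ge1$,
\[
\frac c{k+(a_c-a)k^2}\le\|u_k-u_a^*\|^2\le\frac C{k+(a_c-a)k^2}.
\]
Hence $N(\eps,a)\asymp\min\{\eps^{-2},\,\eps^{-1}(a_c-a)^{-1/2}\}$ for these $a$ and all small $\eps$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:near}, we may replace $a_c-a$ by $d$.

\emph{Step 1: $s_k$ becomes positive.} Let $a=a_c$, and suppose that $s_k\le0$ for all $k$. As $u^*$ is a fixed point of $T$, the sequence $\lambda_k$ is bounded. By Theorem~\ref{thm:conv} and~\eqref{stop}, any cluster point $\lambda$ satisfies $u^*=\sat(u^*+g\cdot\lambda)$. So $\lambda$ is a nonnegative multiple of $e$, and by our assumption it is zero. Hence $\mu_k\to0$ and $\|y_{k+1}\|_\infty\le\|g\cdot\mu_k\|_\infty\to0$. The product $\sigma y_k$ is negative only where $u_k=-u^*$. Therefore
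\[
\ell_{k+1}=s_{k+2}-s_{k+1}\le-s_{k+1}=-\langle\sigma,y_k\rangle\le\frac{\|y_k\|_\infty}{2a}\,\ell_k,
\]
and $\ell_k$ decays faster than geometrically. But Lemma~\ref{lem:ramp}(a) and~\eqref{lip} give $\ell_k\ge c\|f_k\|^4\ge ck^{-2}$, a contradiction.

Thus $s_{k_0}>0$ for some $k_0$. By continuity, $s_{k_0}\ge c$ and $D_{k_0}\le C$ for all $a\le a_c$ near $a_c$. By~\eqref{stop} and~\eqref{D}, $D_k$ is nonincreasing for $k\ge k_0$, and $\sum\ell_k\le C$. So, for $k\ge k_0$,
\begin{equation}\label{diss}
s_k\asymp1+dk,\qquad |\eta_k|\le C,\qquad D_k-D_{k+1}\ge cs_kE_k^2 .
\end{equation}
In particular $|\mu_k|\le C(1+dk)$, and~\eqref{lip} gives the lower bound of the theorem.

\emph{Step 2: decrease over a window.} We claim that there is a constant $C_2$ with the following property. If $k\ge k_0$ and $C_2D_k^{-1/2}\le k$, then for some $k'\in(k,2k]$,
\begin{equation}\label{window}
D_k-D_{k'}\ge c\,(k'-k)\,D_k\min\{s_kD_k,\;1/s_k\}.
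\end{equation}
Write $\eta:=\eta_{k+1}$. Suppose first that $|\eta|^2\le D_k/4$. By~\eqref{D}, either $D_{k+1}\le D_k/2$ or $2aE_k\ge\|Pf_k\|^2\ge D_k/4$. In both cases,~\eqref{diss} gives~\eqref{window} with $k'=k+1$.

Now suppose that $|\eta|^2>D_k/4$. By (R2), there is a zero $t_i$ of $\sigma$ with $|g(t_i)\cdot\eta|\ge2c_2|\eta|$, where $c_2>0$ does not depend on $a$. Put
\[
\Delta:=\Big\lceil\frac{2a}{c_2|\eta|}\Big\rceil\le\frac C{|\eta|},\qquad k':=k+2\Delta+1 .
\]
If $C_2$ is large, then $k'\le2k$, and so $s_j\asymp s_k$ for $k<j<k'$. Let $c_3>0$ be small. We distinguish two cases.

Case (I): $\sum_{k<j<k'}E_j>c_3|\eta|$. By the Cauchy--Schwarz inequality, $\sum_{k<j<k'}E_j^2\ge c|\eta|^2/\Delta\ge c\Delta|\eta|^4$. So~\eqref{diss} gives $D_k-D_{k'}\ge c\Delta s_kD_k^2$.

Case (II): $\sum_{k<j<k'}E_j\le c_3|\eta|$. Then
\[
\mu_j=(s_j+2d)e+\eta+O(c_3|\eta|)\qquad(k<j<k').
\]
Let $\cal I$ be the interval of length $c_3|\eta|/s_k$ adjacent to $t_i$, on the side where the sign of $u^*$ is opposite to that of $g(t_i)\cdot\eta$. On $\cal I$ we have $g\cdot\mu_j=g(t_i)\cdot\eta+O(c_3|\eta|)$. For small $c_3$, these increments have modulus at least $c_2|\eta|$ and sign opposite to $u^*$. By~\eqref{stop}, $u_j=-u^*$ on $\cal I$ for $k+\Delta<j<k'$. For these $\Delta$ indices, $E_j\ge c|\eta|/s_k$. So~\eqref{diss} gives $D_k-D_{k'}\ge c\Delta D_k/s_k$.

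This proves~\eqref{window}.

\emph{Step 3: the upper bound.} Put $U_k:=(k+dk^2)D_k$, and let $U$ be a large constant. If $k\ge k_0$ and $U_k\ge U$, then $C_2D_k^{-1/2}\le k$, and by~\eqref{diss},
\[
\min\{s_kD_k,\;1/s_k\}\ge\frac ck\min\Big\{U,\;\frac1{1/k+d}\Big\}.
\]
Choose $U$ and $k_1\ge k_0$ large and $\delta_0$ small. For $k\ge k_1$ with $U_k\ge U$, inequality~\eqref{window} then gives $D_{k'}\le(1-2y)D_k$, where $y:=(k'-k)/k$. Hence
\[
U_{k'}\le(1+y)^2(1-2y)U_k\le U_k,\qquad U_j\le4U_k\quad(k\le j\le k').
\]
If instead $U_k<U$, then $U_{k+1}\le4U$. It follows that $U_k\le4\max\{U_{k_1},4U\}\le C$ for all $k\ge k_1$. Finally, by~\eqref{D} and~\eqref{diss},
\[
\|f_k\|^2=\|Pf_k\|^2+|Gf_k|^2\le D_{k+1}+CE_k^2\le CD_k .
\]
The finitely many indices $k<k_1$ are covered by enlarging $C$.
\end{proof}

For comparison, Theorem~\ref{thm:law} gives $N(\eps,a)\asymp\min\{\eps^{-6},\,\eps^{-2}(a_c-a)^{-1}\}$ in the same range of $a$, for every fixed $\gamma<1$ and $\alpha<2$. Both iterations converge to the same control.

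\subsection{A double integrator problem}

Consider the example of~\cite{BBK19,BKM24}, in which $\dot x_1=x_2$, $\dot x_2=u$, $x(0)=(0,1)$ and $x(1)=(0,0)$. The set $\cA$ is given by $\int_0^1u\,dt=-1$ and $\int_0^1tu\,dt=0$. Up to an orthogonal transformation, $g(t)=(1,\sqrt3\,(2t-1))$. By~\cite{BKM24}, $a_c=1+\sqrt2$, and the critical control switches once, at $1/\sqrt2$. So $a_c$ is regular, and
\[
K=\frac{7+5\sqrt2}3\Big(\frac56-\frac1{\sqrt2}\Big)^{1/2}\approx1.666 .
\]
For $\gamma=0.95$ and $\alpha=1$, Theorem~\ref{thm:law} gives $\eps^6N(\eps,a_c)\to8K^2/57\approx0.39$. For $\gamma=\alpha=1$ and $z_0=0$, Theorem~\ref{thm:fast} gives $N(\eps,a_c)\asymp\eps^{-2}$.

For $a<a_c$, we have $u_a^*=a\sgn(t-t_s)$, and the gap function is a positive multiple of $t-t_s$. Substituting their sum into the two equations for $\cA$ gives, with $2/3<t_s<1/\sqrt2$,
\[
a=\frac{2(3t_s-2)}{(2t_s-1)(6t_s-6t_s^2-1)},\qquad
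\beta_a=\frac{8(1-3t_s+3t_s^2)(3t_s-2)}{3(1-2t_s^2)} .
\]
Thus $\beta_a$ increases from $0$ to $\infty$ as $a$ goes from $0$ to $a_c$, and it equals $1$ at $a\approx1.11$. Of the bounds used in~\cite{BKM24}, $a=2$ and $a=1.5$ give a squared error of order $k^{-2}$ in Theorem~\ref{thm:curv}. For $a=1$, the worst-case exponent is $1+\beta_a\approx1.83$.

\section{Conclusion}\label{sec:conc}

For analytic linear systems controllable from each input, the DR and Peaceman--Rachford algorithms converge in norm to the best approximation and critically feasible controls. At regular bounds we have found sharp rates for the DR algorithm. With the energy term, its slowing down near $a_c$ follows the single law~\eqref{law}. Without that term, the order of the iteration count at $a_c$ drops from $\eps^{-6}$ to $\eps^{-2}$. When high accuracy is required and the problem is known to be infeasible or critically feasible, these results favour $\gamma=1$.

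Several questions remain open. We have not obtained rates for the Peaceman--Rachford algorithm, or at bounds that are not regular. Our estimates are for fixed $\gamma$. A description of the joint limit $\gamma\to1$, $a\downarrow a_c$ would show how to choose $\gamma$ for barely feasible problems. Finally, all results concern the iteration in function space. On a time grid they can be expected to apply only while the ramps are wider than the mesh.

\end{document}
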